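# How Far Can Stepsizes Accelerate Linear Two-Timescale Algorithms? From $\kappa^6$ to $\kappa^4$ and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rate of linear two-timescale stochastic approximation is well understood as a function of the iteration index. Here, we determine how it depends on conditioning when the stepsizes may be chosen freely. Suppose the coefficient matrices are bounded, and the fast matrix and its Schur complement are positive definite with margin $1/\kappa$. With nonnegative stepsizes and fast stepsizes at most $\kappa$, the noiseless iteration complexity is $\Theta(\kappa^6\ln(1/\epsilon))$. Raising this cap by a constant factor lowers the complexity to $\tilde\Theta(\kappa^4\ln(1/\epsilon))$. No real stepsizes, of any size or sign, do better. Both lower bounds hold even if the stepsizes are chosen with full knowledge of the instance. In particular, stepsizes alone cannot give the square-root speedup of the heavy-ball method. With noise, we find the exact exponent of $\kappa$ in the waiting time of the sparsely projected algorithm of Dalal, Szörényi and Thoppe. The stepsizes $n^{-5/6}$ and $n^{-1/6}$ give exponent $6$, which is optimal among all estimators.

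## 1 Introduction

Two-timescale Stochastic Approximation (SA) solves a pair of coupled equations by updating two vectors with different stepsizes. In Reinforcement Learning (RL), its linear version covers the policy evaluation methods GTD(0), GTD2 and TDC. The updates are

$$\theta_{n+1}=\theta_n+\alpha_n\big[v_1-\Gamma_1\theta_n-W_1w_n+M^{(1)}_{n+1}\big],\tag{1}$$

$$w_{n+1}=w_n+\beta_n\big[v_2-\Gamma_2\theta_n-W_2w_n+M^{(2)}_{n+1}\big],\tag{2}$$

where $\alpha_n,\beta_n$ are real stepsizes and $M^{(1)},M^{(2)}$ are noise terms. Convergence is governed by $W_2$ and by the Schur complement $X_1=\Gamma_1-W_1W_2^{-1}\Gamma_2$.

Dalal, Szörényi and Thoppe (2020), henceforth DST, study the stepsizes $n^{-\alpha}$ and $n^{-\beta}$ with sparse projections. They prove that, after an explicit waiting time, the two errors are $\tilde O(n^{-\alpha/2})$ and $\tilde O(n^{-\beta/2})$, and that these exponents are tight. They also argue that the merit of two timescales should be judged by iteration complexity, where eigenvalues matter. Their model example is the square-root speedup of the heavy-ball method. They close by asking how much adaptive stepsizes can help. We answer these questions for the class of problems covered by their main theorem.

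Lower bounds for (1)–(2) have mostly concerned the dependence on $n$ for given stepsizes (Konda and Tsitsiklis 2004; Kaledin et al. 2020; Haque, Khodadadian and Maguluri 2024). Finite-time upper bounds since DST impose problem-dependent sufficient conditions on the stepsizes (Kaledin et al. 2020; Kwon et al. 2024; Butyrin et al. 2025). Sarkar and Aggarwal (2026) give a lower bound for fixed schedules in a nonexpansive setting, where rates are sublinear.

The two works closest to ours concern gradient descent-ascent, which on quadratics is (1)–(2) with a saddle-point structure. Li et al. (2022) find the optimal ratio of constant stepsizes and the resulting rate; see Ha (2026) for a nonconvex counterpart. Shugart and Altschuler (2025) show that signed, time-varying stepsizes give the fully accelerated rate on convex-concave quadratics. For minimization, acceleration by long steps goes back to Young (1953). Recent work includes Grimmer (2024), Altschuler and Parrilo (2025), and the lower bound of Ma and Chen (2026). To our knowledge, the best rate over all stepsize sequences was not known for the general scheme (1)–(2).

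### Our Contributions

Let $1/\kappa$ be the positive-definiteness margin of $W_2$ and $X_1$. Each entry below is tight up to logarithmic factors.

| Setting | Complexity |
|---|---|
| No noise, arbitrary real stepsizes | $\kappa^4$ |
| No noise, $\alpha_n\ge0$ and $0\le\beta_n\le 2\cdot10^4\kappa$ | $\kappa^4$ |
| No noise, $\alpha_n\ge0$ and $0\le\beta_n\le\kappa$ | $\kappa^6$ |
| Noise, constant accuracy, DST's algorithm | $\kappa^{\max\{1/\beta,\;4/(\alpha-\beta),\;1/(1-\alpha)\}}$ |
| Noise, constant accuracy, any estimator | $\kappa^6$ |

The first three rows form our main result, Theorem 2. It has two consequences.

**A Threshold for Long Steps:** For nonnegative stepsizes with $\beta_n\le\kappa$, no adaptive rule improves on the worst-case order achieved by constant stepsizes. Once the cap is a large enough multiple of $\kappa$, a fixed periodic schedule gains a factor of almost $\kappa^2$. Longer steps and negative steps then gain at most logarithms.

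**Two Timescales vs Heavy Ball:** By block inversion, the full linear system has condition number $O(\kappa^3)$. Chebyshev iteration on its normal equations, which also uses the transposed matrices, therefore needs $O(\kappa^3\ln(1/\epsilon))$ steps. This is the square root of $\kappa^6$. No stepsize rule for (1)–(2) attains it.

## 2 Main Result

Throughout, $\kappa\ge100$ and $q=1/\kappa$. The dimensions of $\theta$ and $w$ are arbitrary and may differ. We use a quantitative form of DST's matrix assumption.

$\boldsymbol{\mathcal A_1}$ **(Matrices).** The matrices $\Gamma_1,\Gamma_2,W_1,W_2$ have operator norm at most $2$. The symmetric parts of $W_2$ and $X_1$ are at least $qI$.

This implies $\|W_2^{-1}\|\le\kappa$ and $\|X_1\|\le5\kappa$. Let $(\theta^*,w^*)$ be the unique equilibrium, and put $x_n=(\theta_n-\theta^*,w_n-w^*)$.

**Definition 1 (Iteration Complexity).** Let $\mathcal S\subseteq\mathbb R^2$. For a noiseless instance and an initial point, take the least $n$ for which some stepsize pairs $(\alpha_j,\beta_j)\in\mathcal S$ give $\|x_n\|\le\epsilon\|x_0\|$. We write $T_{\mathcal S}(\kappa,\epsilon)$ for the supremum of this number over all instances satisfying $\mathcal A_1$ and all initial points.

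**Theorem 2 (Main Result).** *There are absolute constants $c,C>0$ such that the following hold for $0<\epsilon\le1/\kappa$.*

*(a) If $[0,1]^2\subseteq\mathcal S\subseteq[0,\infty)\times[0,\kappa]$, then*

$$c\,\kappa^6\ln\frac1\epsilon\le T_{\mathcal S}(\kappa,\epsilon)\le C\kappa^6\ln\frac1\epsilon.$$

*(b) If $[0,1]\times[0,2\cdot10^4\kappa]\subseteq\mathcal S\subseteq\mathbb R^2$, then*

$$\frac{c\,\kappa^4}{\ln^2\kappa}\ln\frac1\epsilon\le T_{\mathcal S}(\kappa,\epsilon)\le C\kappa^4\ln^2\kappa\,\ln\frac1\epsilon.$$

*Both upper bounds are attained by schedules that depend only on $\kappa$.*

### Comments on Main Result

1. In Definition 1, the stepsizes are chosen after the instance. The lower bounds therefore cover line search, randomization and every adaptive rule that uses one scalar stepsize per iterate. They do not cover matrix preconditioning.
2. The hard instance in (a) has total real dimension six. The dimension of the one in (b) grows with the horizon.
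3. The constant $2\cdot10^4$ is not optimized. The accelerated schedule controls the error at the end of each period. Within a period, the error can grow by a factor $\kappa^{O(\ln\kappa)}$.

### 2.1 Tightness in the Presence of Noise

We now return to the algorithm of DST.

$\boldsymbol{\mathcal A_2}$ **(Stepsizes).** $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$ with $0<\beta<\alpha<1$.

$\boldsymbol{\mathcal A_3}$ **(Noise and Radius).** The noise terms are martingale differences. Their norms are at most $m(1+\|\theta\|+\|w\|)$, where $(\theta,w)$ is the current iterate. The number $R\ge1$ satisfies $\|\theta^*\|,\|w^*\|\le R/2$.

**Definition 3 (Sparse Projection).** The iterates $(\theta'_n,w'_n)$ follow (1)–(2), except that at indices $n=k^k-1$ each is projected onto the ball of radius $R$ about the origin.

**Theorem 4 (Waiting Time).** *Assume $\mathcal A_1$–$\mathcal A_3$. For $\delta\in(0,1/2)$, let*

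$$N=\max\Big\{\big(\kappa\ln(\kappa/\delta)\big)^{1/\beta},\ \kappa^{4/(\alpha-\beta)},\ (\kappa\ln\kappa)^{1/(1-\alpha)}\Big\}.$$

*There are $C_1,C_2$, depending only on $\alpha,\beta,m$, with the following property. With probability at least $1-\delta$, for all $n\ge C_2N\ln N$,*

$$\|\theta'_n-\theta^*\|\le C_1R\sqrt{\kappa^3\alpha_n\ln(n/\delta)},\qquad \|w'_n-w^*\|\le C_1R\sqrt{\kappa\beta_n\ln(n/\delta)},\tag{3}$$

*and both right-hand sides are at most $R/4$.*

The waiting time in DST contains a term $a^a$, where $a$ can be a power of $\kappa$. Theorem 4 replaces it by $\tilde O(\kappa^E)$, where

$$E=\max\Big\{\frac1\beta,\ \frac4{\alpha-\beta},\ \frac1{1-\alpha}\Big\}.$$

This exponent cannot be lowered.

**Proposition 5 (Lower Bounds with Noise).**

*(a) Fix $\alpha,\beta$ as in $\mathcal A_2$. For all large $\kappa$, some instance satisfying $\mathcal A_1$ and $\mathcal A_3$ with $m=R=1$ has the following property. Almost surely, one of the two errors in (3) is at least $1/2$ at some time $n\ge c(\alpha,\beta)\kappa^E$.*

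*(b) There are two instances satisfying $\mathcal A_1$ and $\mathcal A_3$ with $m=2$ and $R=3$, driven by i.i.d. random matrices, with the following property. Any estimator whose error in $w^*$ is below $1/4$ with probability at least $2/3$ on both needs at least $\kappa^6/9$ samples.*

The proofs are in Appendices B and C. Since $1=\beta+(\alpha-\beta)+(1-\alpha)\ge6/E$, we have $E\ge6$, with equality exactly at $(\alpha,\beta)=(5/6,1/6)$. Square-summable stepsizes have $1/2>1-\beta\ge5/E$, so $E>10$. Thus the non-square-summable range admitted by DST contains the only optimal pair of exponents.

## 3 Applications to Reinforcement Learning

Consider the policy evaluation setting of DST, with i.i.d. transitions, $|r|\le1$ and $\|\phi\|\le1$. Assume that $A=\mathbb E[\phi(\phi-\gamma\phi')^\top]$ and $\Sigma=\mathbb E[\phi\phi^\top]$ are invertible. DST identify the following matrices, and their noise constants are at most $6$.

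| | $\Gamma_1$ | $W_1$ | $\Gamma_2$ | $W_2$ | $X_1$ |
|---|---|---|---|---|---|
| GTD(0) | $0$ | $-A^\top$ | $A$ | $I$ | $A^\top A$ |
| GTD2 | $0$ | $-A^\top$ | $A$ | $\Sigma$ | $A^\top\Sigma^{-1}A$ |
| TDC | $A$ | $\Sigma-A^\top$ | $A$ | $\Sigma$ | $A^\top\Sigma^{-1}A$ |

Here $\|A\|\le2$, $\|\Sigma\|\le1$, $\|\Sigma-A^\top\|\le1$ and $w^*=0$. Hence $\mathcal A_1$ holds with

$$\kappa=\max\{100,\ \lambda_{\min}(\Sigma)^{-1},\ \sigma_{\min}(A)^{-2}\}.$$

**Corollary 6.** *Run any of these methods with sparse projections of radius $R\ge\max\{1,2\|\theta^*\|\}$ and with $(\alpha,\beta)=(5/6,1/6)$. With probability at least $1-\delta$, the bounds (3) hold for all $n\ge C\kappa^6\ln^7(\kappa/\delta)$, where $C$ is absolute.*

Our lower bounds concern the whole class $\mathcal A_1$. These three methods have extra structure, and we do not claim that Corollary 6 is tight for them.

## 4 Proof of the Main Result

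In this section there is no noise, and we translate coordinates so that $(\theta^*,w^*)=0$. We first state three intermediate results.

**Theorem 7.** *Let $K=\lceil2\log_2\kappa\rceil+2$. For every horizon $\bar n$, there are an instance satisfying $\mathcal A_1$ and a point $x_0\ne0$ such that, for all real stepsizes and all $n\le\bar n$,*

$$\|x_n\|\ge3^{-1/2}\exp(-256K^2n/\kappa^4)\,\|x_0\|.$$

**Theorem 8.** *There are an instance satisfying $\mathcal A_1$ and a point $x_0\neq0$ such that, for all stepsizes $\alpha_j\ge0$, $0\le\beta_j\le\kappa$ and all $n$,*

$$\|x_n\|\ge(6\kappa)^{-1/2}\exp(-16n/\kappa^6)\,\|x_0\|.$$

**Theorem 9.** *There is a periodic schedule in $[0,1]\times[0,2\cdot10^4\kappa]$, with period $O(\kappa^2\ln^2\kappa)$, that has the following property. On every instance satisfying $\mathcal A_1$, the error after $t$ periods is at most $9\kappa^2e^{-t/(200\kappa^2)}\|x_0\|$.*

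*Proof of Theorem 2.* For $\epsilon\le1/\kappa$, we have $\frac12\ln(6\kappa)\le0.7\ln(1/\epsilon)$. The lower bounds therefore follow from Theorem 8 and from Theorem 7 with $\bar n$ large enough. Theorem 9 gives the upper bound in (b). The upper bound in (a) uses constant stepsizes and is recorded in Remark 14 of Appendix B. ∎

The hard instances are written over $\mathbb C$. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves operator norms and turns Hermitian parts into symmetric parts. Note also that $\mathcal A_1$ is preserved under direct sums.

A *slow rotor* is an uncoupled complex coordinate of $\theta$ with $\Gamma_1=q+\mathrm i$ and initial value $1$. A *fast rotor* is an uncoupled coordinate of $w$ with $W_2=q+\mathrm i$ and initial value $1$. A rotor that has not grown puts a budget on the stepsizes.

**Lemma 10.** *If real numbers $s_0,\dots,s_{n-1}$ satisfy $\prod_j|1-s_j(q+\mathrm i)|\le1$, then for every $t\in[q,1]$,*

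$$\sum_j\ln(1+t|s_j|)\le8tqn.$$

*Proof.* Let $\psi(s)=\ln(1+s^2/2)$. We have

$$|1-s(q+\mathrm i)|^2\ge1-2q|s|+s^2\ge1-2q^2+s^2/2\ge(1-2q^2)e^{\psi(s)}.$$

Hence $\sum_j\psi(s_j)\le4q^2n$. If $|s|\le2$, then $\psi(s)\ge s^2/4$. If $|s|\ge2$, then $t|s|\le s^2/2$. In either case, $\ln(1+t|s|)\le2t\sqrt{\psi(s)}+\psi(s)$. By Cauchy–Schwarz, the sum is at most $4tqn+4q^2n\le 8tqn$. ∎

### 4.1 Proof of Theorem 7

We make $\theta$ act on itself only through a chain of fast coordinates, with a complex gain $c$. Then $\theta_n$ is a polynomial in $c$. The chain and the budget keep this polynomial moderate even at unstable gains, and this stops it from being small at all stable ones.

Chains are standard in oracle lower bounds (Nesterov 2004). The exponential weights below follow the idea of Combes and Thomas (1973). For potential theory in the analysis of polynomial iterations, see Driscoll, Toh and Trefethen (1998).

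**The chain.** Let $\theta\in\mathbb C$, $w=(w^1,\dots,w^K)\in\mathbb C^K$ and $|c|\le2$. A step with stepsizes $(\alpha,\beta)$ is

$$\begin{aligned}
\theta&\mapsto\theta-\alpha c\,w^K,\\
w^1&\mapsto w^1+\beta\,[\theta-(K+1)q\,w^1],\\
w^j&\mapsto w^j+\beta\,[Kq\,w^{j-1}-(K+1)q\,w^j],\qquad 2\le j\le K.
\end{aligned}$$

Thus $\Gamma_1=0$, $\|\Gamma_2\|=1$, $\|W_1\|=|c|$, and $W_2=qI+Kq(I-U)$ with $U$ the lower shift. Since $\kappa\ge100$, we have $4Kq\le1$. So $\|W_2\|\le1$, and the Hermitian part of $W_2$ is at least $qI$. Solving along the chain gives

$$X_1=\frac{c}{Kq}\Big(\frac K{K+1}\Big)^K.$$

The last factor exceeds $1/3$. Hence $\mathcal A_1$ holds whenever $\operatorname{Re}c=\eta:=3Kq^2$. Note that $\eta\le0.0075$.

Start from $(\theta_0,w_0)=(1,0)$, and write $F_n(c)$ for $\theta_n$. For any given stepsizes, $F_n$ is a polynomial of degree at most $n$, and $F_n(0)=1$.

**A bound on the whole disc.** Use the norm $\max\{|\theta|,\ \max_j q2^{j-1}|w^j|\}$. Since $2^K\ge4\kappa^2$, the quantity $|cw^K|$ is at most $q$ times this norm. One step therefore multiplies the norm by at most

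$$\max\{1+q|\alpha|,\ 1+(3K+1)q|\beta|\}\le(1+4Kq|\alpha|)(1+4Kq|\beta|).$$

Suppose that a slow and a fast rotor both have modulus at most $1$ at time $n$. Lemma 10 with $t=4Kq$ gives

$$\ln|F_n(c)|\le64Kq^2n\qquad\text{for all }|c|\le2.\tag{4}$$

**Harmonic measure.** Let $\Omega=\{c:|c-\eta|<1,\ \operatorname{Re}c<\eta\}$. This half-disc contains $0$, and every point of its diameter gives an instance satisfying $\mathcal A_1$.

The angle subtended by the diameter is a harmonic function on $\Omega$. It equals $\pi$ on the diameter, $\pi/2$ on the arc, and $\pi-2\arctan\eta$ at $0$. So the harmonic measure of the arc seen from $0$ is $\omega=\frac4\pi\arctan\eta$, and $\omega/(1-\omega)\le4\eta/3$.

Let $\mu$ be harmonic measure from $0$, restricted to the diameter and normalized to mass one. It does not depend on the stepsizes. Since $\ln|F_n|$ is subharmonic, (4) gives

$$0=\ln|F_n(0)|\le(1-\omega)\int\ln|F_n|\,d\mu+64\,\omega Kq^2n.$$

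Thus $\int\ln|F_n|\,d\mu\ge-256K^2q^4n$. By Jensen's inequality,

$$\int|F_n|^2\,d\mu\ge\exp(-512K^2q^4n).\tag{5}$$

**One instance for all stepsizes.** On the diameter, $|F_n|^2$ is a polynomial in $\operatorname{Im}c$ of degree at most $2\bar n$. Gaussian quadrature for $\mu$ integrates all such polynomials exactly. It uses nodes $c_0,\dots,c_{\bar n}$ on the diameter and positive weights $p_0,\dots,p_{\bar n}$ that sum to $1$.

Take the direct sum of the chains with gains $c_l$, started at $(\sqrt{p_l},0)$, together with one slow and one fast rotor. Then $\|x_0\|^2=3$. If a rotor has modulus above $1$ at time $n$, then $\|x_n\|>1$. Otherwise, $\|x_n\|^2\ge\sum_lp_l|F_n(c_l)|^2$, and (5) applies. ∎

### 4.2 Proof of Theorem 8

The proof finds a quadratic form that no permitted step can decrease quickly.

Now let $\eta=q^2$, and take the complex scalar instance

$$\Gamma_1=0,\qquad W_1=\eta+\mathrm i,\qquad\Gamma_2=-1,\qquad W_2=q.\tag{6}$$

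Here $\operatorname{Re}X_1=q$, so $\mathcal A_1$ holds. Start from $(\theta_0,w_0)=(q,1)$. Put $u=qw$, $\sigma=\kappa\alpha\ge0$ and $\tau=q\beta\in[0,1]$. One step is

$$\theta^+=\theta-\sigma(\eta+\mathrm i)u,\qquad u^+=(1-\tau)u+\tau\theta.$$

Define

$$J=-\operatorname{Im}(\theta\bar u),\qquad P=\operatorname{Re}\big((1+\mathrm i\eta)\theta\bar u\big),\qquad Q=2P-|u|^2.$$

Expand $\theta^+\overline{u^+}$ and use $(1+\mathrm i\eta)(\eta+\mathrm i)=\mathrm i(1+\eta^2)$. This gives

$$J^+=(1-\tau)J+\sigma\big[(1-\tau)|u|^2+\tau P\big],\tag{7}$$

$$P^+=(1-\tau)P+\tau|\theta|^2+\sigma\tau(1+\eta^2)J.\tag{8}$$

By convexity, $|u^+|^2\le(1-\tau)|u|^2+\tau|\theta|^2$. Hence the conditions $J\ge0$ and $P\ge|u|^2$ are jointly preserved by every step. They hold initially, so they always hold. In particular, $Q\ge0$ and

$$Q^+\ge(1-\tau)Q+\tau|\theta|^2.\tag{9}$$

Also, $Q=|(1+\mathrm i\eta)\theta|^2-|(1+\mathrm i\eta)\theta-u|^2\le(1+\eta^2)|\theta|^2$. Substituting in (9) yields

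$$Q^+\ge(1-\eta^2\tau)Q\ge e^{-2q^4\tau}Q.$$

Add a fast rotor, so that $\|x_0\|^2\le3$. If its modulus at time $n$ exceeds $1$, we are done. Otherwise, Lemma 10 with $t=q$ gives

$$\sum_{j<n}\tau_j\le2\sum_{j<n}\ln(1+\tau_j)\le16q^2n.$$

Since $Q_0=q^2$, we obtain $Q_n\ge q^2e^{-32q^6n}$. Finally, $Q_n\le2P_n\le2q\|x_n\|^2$, and the theorem follows. ∎

### 4.3 Proof of Theorem 9

Write $X=X_1$ and $H=W_2^{-1}\Gamma_2$, so that $\|H\|\le2\kappa$ and $W_1H=\Gamma_1-X$. Let $z=w+H\theta$ be the tracking error. One step is

$$\theta^+=\theta-\alpha(X\theta+W_1z),\qquad z^+=(I-\beta W_2)z+H(\theta^+-\theta).\tag{10}$$

A slow step leaves behind a tracking error $\zeta$. Adding a multiple of $W_1\zeta$ to $\theta$ would nearly reproduce the extragradient step of Korpelevich (1976). We achieve this by amplifying $\zeta$ with long fast steps and then reading it back with tiny slow steps.

**The schedule.** Let $k$ be the least odd integer with $2^k\ge1000\kappa^3$. Set

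$$\rho=\frac q{100},\qquad h=\frac q4,\qquad\ell=\lceil32\kappa^2\rceil,\qquad\nu=\frac1{2000\ell},\qquad B=\frac{h(1+\nu)}\nu.$$

Then $\kappa\le B\le2\cdot10^4\kappa$. Define numbers $a_j\ge0$ by

$$\sum_ja_jx^j=\Big(\nu\sum_{j<\ell}y^j\Big)^k\ \sum_{i<k}\binom{i+k-1}{i}y^{\ell i},\qquad y=(1+\nu)x.\tag{11}$$

They vanish for $j\ge2k\ell$, and Appendix A shows that $\sum_ja_j\le1$. A period has three phases:

1. one step with stepsizes $(\rho,0)$;
2. $k$ steps with stepsizes $(0,B)$;
3. steps with stepsizes $(\rho a_j,h)$ for $0\le j<2k\ell+\lceil8\kappa^2k\ln(12B)\rceil$.

Its length is $O(\kappa^2\ln^2\kappa)$.

**Lemma 11.** *Let $(\hat\theta,\zeta)$ be the value of $(\theta,z)$ after phase 1, and let $(\theta^{\rm end},z^{\rm end})$ be its value after phase 3. Then*

$$\max\big\{\|\theta^{\rm end}-\hat\theta-\rho W_1\zeta\|,\ \|z^{\rm end}\|\big\}\le2^{-k}(\|\hat\theta\|+\|\zeta\|).$$

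*Proof.* See Appendix A. ∎

**Lemma 12.** *The matrix $\Psi=I-\rho X-\rho^2W_1HX$ satisfies $\|\Psi\|\le1-q^2/120$.*

*Proof.* Put $f=\theta-\rho X\theta$ and $g=\theta-\rho Xf$, so that $\Psi\theta=g-\rho^2\Gamma_1X\theta$. Since $\rho\|X\|\le1/20$,

$$\begin{aligned}
\|g\|^2&=\|\theta\|^2-2\rho\langle Xf,f\rangle-\rho^2\|X\theta\|^2+\rho^2\|X(f-\theta)\|^2\\
&\le(1-1.8\rho q)\|\theta\|^2-0.99\rho^2\|X\theta\|^2.
\end{aligned}$$

In particular, $\|g\|\le\|\theta\|$. Therefore

$$\|\Psi\theta\|^2\le\|g\|^2+4\rho^2\|\theta\|\|X\theta\|+4\rho^4\|X\theta\|^2.$$

Now use $4\|\theta\|\|X\theta\|\le8\|\theta\|^2+\frac12\|X\theta\|^2$. This gives $\|\Psi\|^2\le1-1.72\rho q$, which implies the claim. ∎

Let $(\theta,z)$ be the state at the start of a period. By (10),

$$\hat\theta=\theta-\rho(X\theta+W_1z),\qquad\zeta=z-\rho H(X\theta+W_1z).$$

It follows that

$$\hat\theta+\rho W_1\zeta=\Psi\theta-\rho^2W_1HW_1z,\qquad\|\hat\theta\|+\|\zeta\|\le\kappa\|\theta\|+2\|z\|.$$

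Lemmas 11 and 12 now give

$$\begin{aligned}
\|\theta^{\rm end}\|+\|z^{\rm end}\|&\le\Big(1-\frac{q^2}{120}\Big)\|\theta\|+8\kappa\rho^2\|z\|+\frac{q^3}{500}\big(\kappa\|\theta\|+2\|z\|\big)\\
&\le\Big(1-\frac{q^2}{200}\Big)\big(\|\theta\|+\|z\|\big).
\end{aligned}$$

Each of $\|\theta\|+\|z\|$ and $\|(\theta,w)\|$ is at most $3\kappa$ times the other. Iterating over periods proves Theorem 9. ∎

## 5 Discussion

For linear two-timescale algorithms, the worst-case gain available from stepsizes is $\kappa^2$, up to logarithms. With nonnegative stepsizes, it requires fast steps of order $\kappa$. Under the noise model of DST, sampling alone costs $\kappa^6$. Their algorithm meets this bound, up to logarithms, without knowing $\kappa$.

Several questions remain. We have not determined the exact logarithmic factor in Theorem 2(b), nor what happens for caps between $\kappa$ and $2\cdot10^4\kappa$. The case of signed stepsizes with a small cap is also open. Finally, it would be useful to have versions of Theorem 2 with separate margins for $W_2$ and $X_1$.

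## Appendix A: Proof of Lemma 11

Phase 2 can amplify $z$ by $\kappa^{\Theta(\ln\kappa)}$, so smallness of the $a_j$ is not enough to control the feedback in phase 3. We also use their smoothness, through summation by parts.

Let $S=I-hW_2$. Then $\|S\|^2\le1-2hq+4h^2=1-q^2/4$, so $\|S\|\le e^{-q^2/8}$. Also,

$$BW_2-I=\nu^{-1}\big(I-(1+\nu)S\big).\tag{12}$$

Index phase 3 from $j=0$. Since $k$ is odd, it starts from $\theta_0=\hat\theta$ and $z_0=-(BW_2-I)^k\zeta$.

**An exact formula.** Put $r_j=X\theta_j+W_1z_j$. By (10),

$$\theta_j=\hat\theta-\rho\sum_{i<j}a_ir_i,\qquad z_j=S^jz_0-\rho\sum_{i<j}a_iS^{j-1-i}Hr_i.\tag{13}$$

Let $\Lambda_l=X+W_1S^lH$, which has norm at most $9\kappa$. Then

$$r_j+\rho\sum_{i<j}a_i\Lambda_{j-1-i}r_i=X\hat\theta+W_1S^jz_0.\tag{14}$$

Extend $a$ by zero to $\mathbb Z$. Define matrices $g_i$, which vanish off the support of $a$, by the backward recursion

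$$g_i=a_i\Big(I-\rho\sum_{l\ge0}g_{i+1+l}\Lambda_l\Big).\tag{15}$$

Multiply (14) on the left by $g_j$ and sum over $j$. By (15), the left side becomes $\sum_ia_ir_i$.

For a sequence $f$, write $(\nabla f)_j=f_j-f_{j-1}$ and $(Df)_j=\nu^{-1}(\nabla f)_j-f_{j-1}$. If $f$ has finite support in $j\ge0$, then (12) gives

$$\sum_jf_jW_1S^j(BW_2-I)=\sum_j(Df)_jW_1S^j.$$

Applying this $k$ times, we obtain

$$\theta^{\rm end}=\hat\theta-\rho\sum_jg_jX\hat\theta+\rho\sum_j(D^kg)_jW_1S^j\zeta.\tag{16}$$

**The sequence $g$ is close to $a$.** Let $\|f\|_1=\sum_j\|f_j\|$ and $L=k\ell/2$, and define

$$\mathcal N(f)=\sum_{i=0}^k\frac{L^i}{i!}\|\nabla^if\|_1.$$

Define $\mathcal N_\infty$ in the same way, using $\|f\|_\infty=\sup_j\|f_j\|$. For a pointwise product, the discrete Leibniz rule gives

$$\|\nabla^i(af)\|_1\le\sum_l\binom il\|\nabla^la\|_1\|\nabla^{i-l}f\|_\infty.$$

Hence $\mathcal N(af)\le\mathcal N(a)\mathcal N_\infty(f)$. Since $\binom ki\le k^i/i!$ and $k/\nu=4000L$, we also have

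$$\|D^kf\|_1\le\sum_i\binom ki\nu^{-i}\|\nabla^if\|_1\le4000^k\mathcal N(f).\tag{17}$$

Let $b$ be the sequence with $b_j=\nu(1+\nu)^j$ for $0\le j<\ell$, and zero elsewhere. Then $\|b\|_1\le2\nu\ell=10^{-3}$ and $\|\nabla b\|_1\le4\nu$. By (11), $a$ is the convolution of $k$ copies of $b$ with a sequence of total mass $\binom{2k-1}k\le4^k$. Applying one difference to each of $i$ copies gives

$$\|\nabla^ia\|_1\le4^k(4\nu)^i\,10^{-3(k-i)},\qquad0\le i\le k.$$

Since $4\nu L=k/1000$,

$$\mathcal N(a)\le\Big(\frac4{1000}\Big)^k\sum_i\frac{k^i}{i!}\le0.011^k.$$

In particular, $\sum_ja_j\le1$.

The sequence $i\mapsto\sum_lg_{i+1+l}\Lambda_l$ has $\mathcal N_\infty$-norm at most $9\kappa\mathcal N(g)$, because differences in $i$ act only on $g$. So (15) gives $\mathcal N(g-aI)\le0.09\,\mathcal N(a)\mathcal N(g)$. It follows that $\mathcal N(g)\le1.1\,\mathcal N(a)$ and $\mathcal N(g-aI)\le\mathcal N(a)^2$. Together with (17), this yields

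$$\|g\|_1\le2^{-k},\qquad\|D^k(g-aI)\|_1\le(4000\cdot0.011^2)^k\le2^{-k}.\tag{18}$$

**The main term.** On generating functions, $D$ is multiplication by $(1-y)/\nu$. Put $Z=((1+\nu)S)^\ell$, so that $\|Z\|\le e^{1/2000-4}\le1/50$. By (11),

$$\sum_j(D^ka)_jS^j=(I-Z)^k\sum_{i<k}\binom{i+k-1}iZ^i.$$

The untruncated series equals $(I-Z)^{-k}$. Therefore

$$\Big\|\sum_j(D^ka)_jS^j-I\Big\|\le1.02^k\sum_{i\ge k}2^{i+k-1}50^{-i}\le2^{-k}.\tag{19}$$

Substituting (18) and (19) in (16) gives

$$\|\theta^{\rm end}-\hat\theta-\rho W_1\zeta\|\le\rho\,2^{-k}\big(5\kappa\|\hat\theta\|+4\|\zeta\|\big).$$

This proves the first bound.

**The tracking error.** By (14) and $9\kappa\rho\sum_ia_i\le0.09$, we have $\max_j\|r_j\|\le10\kappa\|\hat\theta\|+4\|z_0\|$. Then (13) gives

$$\|z_{2k\ell}\|\le2\|z_0\|+\kappa\|\hat\theta\|\le2(3B)^k(\|\hat\theta\|+\|\zeta\|).$$

In the remaining $\lceil8\kappa^2k\ln(12B)\rceil$ steps, the slow stepsize is zero. These steps multiply $\|z\|$ by at most $(12B)^{-k}$, which proves the second bound. ∎

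## Appendix B: Proof of Theorem 4

For a random vector $Y$, write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. If $p\ge2$ and $\mathbb E[Y'\mid Y]=0$, then

$$\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2\tag{20}$$

(Ricard and Xu 2016; Huang et al. 2022). Durmus et al. (2021) use this inequality for one-timescale linear SA.

Let $\tilde\theta_n,\tilde w_n$ be the errors of the unprojected iterates. Put $\varepsilon_n=\alpha_n/\beta_n$ and $G=W_1W_2^{-1}$, and define

$$y_n=\tilde\theta_n-\varepsilon_nG\tilde w_n,\qquad A_n=\|y_n\|_p^2,\qquad B_n=\|\tilde w_n\|_p^2,\qquad V_n=A_n+\varepsilon_n^2\kappa^2B_n.$$

The variable $y_n$ encodes the summation by parts used by Mokkadem and Pelletier (2006) and by DST. Since $\|G\|\le2\kappa$, we have $\|\tilde\theta_n\|_p^2\le8V_n$.

**Lemma 13.** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Assume $\mathcal A_1$, $\mathcal A_3$ and $p\ge2$. Suppose that the stepsizes are positive and*

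$$(1+pm^2)\beta_n\le c_0q,\qquad\varepsilon_n\le c_0q^4,\qquad0\le\varepsilon_n-\varepsilon_{n+1}\le\alpha_n\varepsilon_n.\tag{21}$$

*Then*

$$V_{n+1}\le(1-q\alpha_n/2)V_n+Cpm^2R^2\kappa^2\alpha_n^2,\tag{22}$$

$$B_{n+1}\le(1-q\beta_n/2)B_n+13\kappa\beta_nV_n+Cpm^2R^2\beta_n^2.\tag{23}$$

*Proof.* Substitution in (1)–(2) gives

$$\begin{aligned}
\tilde w_{n+1}&=(I-\beta_nW_2)\tilde w_n-\beta_n\Gamma_2(y_n+\varepsilon_nG\tilde w_n)+\beta_nM^{(2)}_{n+1},\\
y_{n+1}&=(I-\alpha_nX_1)y_n-\alpha_n\varepsilon_nX_1G\tilde w_n+(\varepsilon_n-\varepsilon_{n+1})G\tilde w_{n+1}+\alpha_n\big(M^{(1)}_{n+1}-GM^{(2)}_{n+1}\big).
\end{aligned}$$

We have $\|I-\beta_nW_2\|\le1-q\beta_n+2\beta_n^2$ and $\|I-\alpha_nX_1\|\le1-q\alpha_n+13\kappa^2\alpha_n^2$. Let $\mathbb E_n$ denote expectation given the past. For small $c_0$, (21) then gives

$$\begin{aligned}
\|\mathbb E_n\tilde w_{n+1}\|&\le(1-\tfrac34q\beta_n)\|\tilde w_n\|+2\beta_n\|y_n\|,\\
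\|\mathbb E_ny_{n+1}\|&\le(1-\tfrac34q\alpha_n)\|y_n\|+12\kappa^2\alpha_n\varepsilon_n\|\tilde w_n\|.
\end{aligned}$$

The martingale parts are $\beta_nM^{(2)}_{n+1}$ and $\alpha_nM^{(1)}_{n+1}-\varepsilon_{n+1}\beta_nGM^{(2)}_{n+1}$. By $\mathcal A_3$, each noise term has squared $p$-norm at most $Cm^2(R^2+A_n+B_n)$.

For $0<a\le1/2$ and $s,b\ge0$, we have $((1-\frac34a)s+b)^2\le(1-a)s^2+3b^2/a$. Combining this with (20),

$$\begin{aligned}
A_{n+1}&\le(1-q\alpha_n)A_n+432\kappa^5\alpha_n\varepsilon_n^2B_n+Cpm^2\kappa^2\alpha_n^2(R^2+A_n+B_n),\\
B_{n+1}&\le(1-q\beta_n)B_n+12\kappa\beta_nA_n+Cpm^2\beta_n^2(R^2+A_n+B_n).
\end{aligned}$$

The second line and (21) give (23).

For (22), add $\varepsilon_n^2\kappa^2$ times the second line to the first. By (21), the coefficient of $A_n$ is at most $1-(1-C'c_0)q\alpha_n$, and that of $\varepsilon_n^2\kappa^2B_n$ is at most $1-(1-C'c_0)q\beta_n$. Here $C'$ is absolute. Choose $c_0\le1/(2C')$, and use $\varepsilon_{n+1}\le\varepsilon_n$ and $\alpha_n\le\beta_n$. ∎

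**Remark 14.** Take $m=0$, $\beta_n=c_0q$ and $\alpha_n=c_0^2q^5$. Then (22) gives $V_n\le e^{-c_0^2q^6n/2}V_0$. Also, $V_0\le C\|x_0\|^2$ and $\|x_n\|^2\le C\kappa^6V_n$. This proves the upper bound in Theorem 2(a).

*Proof of Theorem 4.* Constants may now depend on $\alpha,\beta,m$.

**One block of times.** Let $s\ge C_3N$ be an integer, and put $p=\ln(6s^2/\delta)$. If $C_3$ is large, the definition of $N$ ensures that (21) holds on $[s,4s]$ and that $qs\alpha_{4s}\ge24\ln s$. For the last condition in (21), note that $\varepsilon_n-\varepsilon_{n+1}\le\varepsilon_n/(n+1)$. On this interval, each stepsize varies by a factor of at most $4$.

Condition on a past in which both errors at time $s$ are at most $2R$. Then $V_s\le CR^2$. Iterating (22), for $3s/2\le n\le4s$,

$$V_n\le CR^2(s^{-4}+p\kappa^3\alpha_n)\le CR^2p\kappa^3\alpha_n.$$

In particular, $B_n\le V_n/(\varepsilon_n\kappa)^2\le CR^2s^2$ at $n=\lceil3s/2\rceil$. Iterate (23) from there, and use $\kappa^4\alpha_n\le\beta_n$. For $2s\le n\le4s$,

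$$B_n\le CR^2(s^{-2}+p\kappa^5\alpha_n+p\kappa\beta_n)\le CR^2p\kappa\beta_n.$$

A random vector exceeds $e$ times its $p$-norm with probability at most $e^{-p}$. By a union bound, the unprojected iterates satisfy (3) on all of $[2s,4s]$, except with conditional probability at most $\delta/s$. The constant $C_1$ does not grow with $C_3$. We may therefore enlarge $C_3$ so that both bounds in (3) are at most $R/4$.

**All later times.** Let $n_0$ be the first projection index that is at least $C_3N$. Since $(k+1)^{k+1}/k^k\le e(k+1)$, we have $n_0\le CN\ln N$. At time $n_0$, both errors are at most $3R/2$.

Let $T>n_0$ be the first time at which a projection changes an iterate. From time $n_0$, run an unprojected copy with noise $M^{(i)}_{n+1}\mathbf 1\{n<T\}$. This copy satisfies $\mathcal A_3$. It agrees with the projected iterates before $T$, and at $T$ it equals their value before projection.

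Apply the block estimate to the copy with $s=2^jn_0$ for $j\ge0$. Success on one block supplies the initial condition for the next. So (3) holds for the copy at all $n\ge2n_0$, except with probability at most $\sum_j\delta/(2^jn_0)\le\delta$.

Every projection index after $n_0$ is at least $2n_0$. On the good event, both components of the copy have norm at most $3R/4$ at these indices. Hence $T=\infty$, and the theorem follows. ∎

## Appendix C: Proof of Proposition 5

**Part (a).** We treat the three terms of $E$ separately. In each case $\theta^*=w^*=0$.

*Case $E=1/(1-\alpha)$.* Take an uncoupled noiseless scalar instance with $\Gamma_1=q$, $W_2=1$ and $\theta_0=1$. Then $\theta'_n\ge1-qn^{1-\alpha}/(1-\alpha)$. This is at least $1/2$ up to a time of order $\kappa^{1/(1-\alpha)}$.

*Case $E=1/\beta$.* Take a noiseless fast rotor. While $\beta_n\ge2q$, we have $|1-\beta_n(q+\mathrm i)|\ge1$. Projection does not bring the modulus below $1$. So $|w'_n|\ge1$ up to a time of order $\kappa^{1/\beta}$.

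*Case $E=4/(\alpha-\beta)>1/(1-\alpha)$.* Use the instance (6) and the notation of Section 4.2, and start at the origin. Let $s=\lfloor\frac12(\kappa^4/5)^{1/(\alpha-\beta)}\rfloor$. The noise is zero except for

$$\big(M^{(1)}_s,M^{(2)}_s\big)=\pm\,(q,\ \alpha_{s-1}/\beta_{s-1}),$$

where the sign is a fair coin. Then $(\theta_s,w_s)=\pm\alpha_{s-1}(q,1)$. So the conditions $J\ge0$ and $P\ge|u|^2$ hold for the unprojected iterates from time $s$ onwards.

Put $\Phi=Q+2\eta J$ and $\Delta=\theta-u$. We have

$$|\theta|^2=Q+|\Delta|^2-2\eta J,\qquad J\le|\Delta||u|,\qquad\Phi=2\operatorname{Re}\big((1+2\mathrm i\eta)\theta\bar u\big)-|u|^2\le2|\theta|^2.$$

For $s\le n<2s$, we have $\alpha_n/\beta_n\ge5q^4$, which means $\sigma\ge5\eta\tau$. By (7) and (9),

$$\begin{aligned}
\Phi^+-\Phi&\ge\tau|\Delta|^2-4\tau\eta J+2\eta\sigma|u|^2\\
&\ge\tfrac12\tau|\Delta|^2+2\eta^2\tau|u|^2\ \ge\ \eta^2\tau|\theta|^2\ \ge\ \tfrac12q^5\beta_n\Phi.
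\end{aligned}$$

Hence $\ln(\Phi_{2s}/\Phi_s)\ge cq^5s^{1-\beta}\ge c'qs^{1-\alpha}$. This grows as a positive power of $\kappa$, because $E>1/(1-\alpha)$. On the other hand, $\Phi_s=q^2\alpha_{s-1}^2$ is only polynomially small. So $|\theta_{2s}|>1$ for large $\kappa$.

Projections change nothing until one component first exceeds modulus $1$. This happens at some time in $[s,2s]$. At that time, the component has modulus at least $1$ even after projection.

**Part (b).** This is Le Cam's two-point argument. For $\lambda\in\{q,\ q/(1-q^2)\}$, take

$$\Gamma_1=q,\quad W_1=(1,-1),\quad\Gamma_2=(-1,-1)^\top,\quad W_2=\operatorname{diag}(q,\lambda),\quad v_1=q^2,\quad v_2=0.$$

Then $X_1=q+1/q-1/\lambda$ equals $q$ or $2q$. Accordingly, $\theta^*$ is $q$ or $q/2$, and $w^*=(\theta^*/q,\ \theta^*/\lambda)$ has first coordinate $1$ or $1/2$.

In each sample, replace the entry $\lambda$ by an independent $\pm1$ variable with mean $\lambda$. All other entries are exact. Then $\mathcal A_1$ and $\mathcal A_3$ hold with $m=2$ and $R=3$.

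The Kullback–Leibler divergence per sample is at most the $\chi^2$-divergence, which is at most $2q^6$. By Pinsker's inequality, the two laws of $n$ samples are within total variation distance $\sqrt{nq^6}$. An estimator as in the statement identifies $\lambda$ with probability at least $2/3$ under both laws. This forces $\sqrt{nq^6}\ge1/3$, that is, $n\ge\kappa^6/9$. ∎
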